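# An Exact Identifiability Criterion for Probabilistic Label Trees in General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic label tree routes an example through softmax gates to a leaf, which emits a label. We ask when the label distribution determines the tree among all trees with no more leaves. We assume that the weight differences at any four gates of the true tree are linearly independent over the rationals, which holds for almost all weights in every dimension. Under this assumption, the tree is identifiable if and only if it avoids two local patterns of repeated leaves. The criterion covers every depth, branching factor and choice of leaf distributions, even with two labels. It becomes false if four gates are replaced by three. When the criterion holds and the support of the features contains a ball, penalized maximum likelihood over all trees recovers the structure, and recovers the parameters at rate $\sqrt{\log n/n}$.

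## 1. Introduction

This paper determines which probabilistic label trees in general position can be recovered from the distribution they generate. Label trees [1] make classification fast by evaluating only the classifiers on one path. Their speed depends on their shape, so it matters whether the data determine that shape.

In [9], Liu et al. train label trees by maximum likelihood. Their Theorem 1 states that if sibling weights are distinct and the features have a continuous region of support, then the learned structure and weights converge to the true ones. This statement needs repair. A new gate placed above two copies of a tree leaves the distribution unchanged, and we will see different trees of equal size with the same distribution. The argument in [9] also treats the label distributions at the children of the root as constants, whereas they depend on the features once the tree has two levels.

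We give a necessary and sufficient condition for identifiability among trees with no more leaves. The only assumption is that any four gates of the true tree have rationally independent weight differences. Competing trees may have any shape and any weights, including tied ones. The leaf distributions may be linearly dependent or repeated, so the labels need not reveal the probability of reaching any leaf.

Section 3 proves the criterion. Section 4 uses it to obtain a convergence rate for penalized joint maximum likelihood, with no bound on the size or weights of the fitted tree. Section 5 shows that the number four is optimal, and that joint fitting cannot be replaced by fitting the root first.

## 2. Overview of the Model

A *label tree* is a finite rooted tree. Each internal node $v$, called a *gate*, has a set $\sigma(v)$ of $n_v\ge2$ branches, each leading to a child. A branch $c$ carries a weight $w_c\in\mathbb R^d$ and a bias $\beta_c\in\mathbb R$. The model of [9] has zero biases. Put

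$$t_c(x)=e^{\beta_c+w_c^\top x},\qquad Z_v=\sum_{c\in\sigma(v)}t_c .$$

An example at $v$ takes branch $c$ with probability $t_c/Z_v$. Each leaf $\ell$ carries a distribution $q_\ell$ on $K$ labels. If $\pi_v(x)$ is the probability of reaching node $v$, the vector of label probabilities is

$$F_T(x)=\sum_\ell \pi_\ell(x)\,q_\ell .$$

The number of leaves is $L(T)=1+\sum_v(n_v-1)$. A *bottom gate* has only leaves as children. Two gates are *comparable* if they are equal or one is an ancestor of the other.

Reordering branches does not change $F_T$. Neither does adding a common vector to the weights of a gate, or a common number to its biases. We regard trees related in these ways as *the same*. We call $T$ *identifiable* if every tree with at most $L(T)$ leaves whose output equals $F_T$ on a nonempty open set is the same as $T$. The duplication example in Section 1 shows that a size restriction is unavoidable.

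### 2.1. Previous Work on Identifiability

A label tree is a hierarchical mixture of experts [6] with constant experts. In [5], Jiang and Tanner prove identifiability of one-level mixtures under a nondegeneracy condition on the experts. In [15], Tran et al. treat one-level mixtures of distinct ReLU experts, assuming distinct weight differences in both models. Nguyen et al. obtain estimation rates for two-level models with Gaussian experts [10] and regression experts [11]. The rates in [10] assume a known number of top-level branches and a compact parameter space.

For deeper trees, da Rosa et al. [2] study estimation with logistic splits on single coordinates. In [7], Kanoh and Sugiyama describe invariances of soft trees, including changes in the order of splits. Our exchange operation is of this kind. We know of no earlier necessary and sufficient condition for trees of unknown shape with arbitrary leaf distributions.

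Uniqueness of minimal sigmoid networks with one hidden layer is due to Sussmann [14]. Recovering a network from its complex singularities is Fefferman's idea [3], developed further in [16]. Factoring exponential sums as polynomials goes back to Ritt [13]. In [8], Konda uses the zero sets of softmax denominators to isolate attention heads, and iterated residues to order them. We use the same general approach. The steps specific to trees are a leaf count that applies to arbitrary competitors, and the recovery of the order of the gates from independence of only four at a time.

## 3. Identifying a Probabilistic Label Tree

### 3.1. Defining the Criterion

At each gate $v$, fix a branch $c_0$ and list the $n_v-1$ differences $w_c-w_{c_0}$, $c\neq c_0$. A set of gates is *independent* if their combined list is linearly independent over $\mathbb Q$. A tree is in *general position* if every set of at most four gates is independent.

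This holds for almost all weights, even when $d=1$. It also follows from the corresponding condition over $\mathbb R$. For branching factor at most $B$, that condition is open and dense once $d\ge4(B-1)$, whatever the size of the tree.

Two patterns prevent identification.

* A *redundant gate* is a bottom gate whose leaves all have the same distribution. It can be replaced by one leaf. A tree with no redundant gate is *reduced*.
* A *commuting pair* consists of a gate $r$ and a child gate $s$ such that all other children of $r$, and all children of $s$ with one exception, are leaves with a common distribution $q$.

For a commuting pair, the subtree at $r$ computes $q+\alpha_r\alpha_s(G-q)$. Here $\alpha_r$ and $\alpha_s$ are the probabilities of the two exceptional branches, and $G$ is the output of the exceptional child of $s$. We can therefore put $s$ above $r$, keeping their exceptional branches, without changing the output. We call this an *exchange*.

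**Theorem 1.** *Let $T$ be a label tree in general position with $L$ leaves.*

*(a) If $T$ is reduced, every tree $T'$ with $F_{T'}=F_T$ on a nonempty open set has at least $L$ leaves. If it has exactly $L$, then it has the same gates as $T$ and the same comparable pairs of gates.*

*(b) $T$ is identifiable if and only if it is reduced and has no commuting pair.*

*(c) If $T$ is reduced and the set of all its gates is independent, then the trees with $L$ leaves that compute $F_T$ are exactly those obtained from $T$ by exchanges.*

A tree with all leaves at the same depth has no commuting pair. Hence a reduced tree in general position that is balanced in this sense cannot be imitated by any other tree of equal or smaller size. This is the concern that motivated the theorem of [9].

The proof occupies the rest of this section. Throughout it, leaves may carry arbitrary vectors in $\mathbb R^K$, for any $K$.

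### 3.2. Passing to Polynomials

Write $F_T=N/D$, where $D=\prod_v Z_v$ and $N$ is a vector of exponential sums. Primes refer to a second tree $T'$. Exponentials with distinct exponents are linearly independent on every nonempty open set. Thus equality of the outputs means that $ND'=N'D$ coefficient by coefficient.

The weights of both trees generate an additive group isomorphic to some $\mathbb Z^m$. Applying this isomorphism to the weights preserves the coefficient identity, rational independence, and the notion of being the same tree. We may therefore assume that all weights lie in $\mathbb Z^m$, where rational and real independence agree. We let the input be $z\in\mathbb C^m$.

All numerators and denominators now belong to the unique factorization domain $\mathbb C[e^{\pm z_1},\dots,e^{\pm z_m}]$. Its units are the monomials with nonzero coefficients.

For a gate $v$, we use the following notation.

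* $F_v=N_v/D_v$ is the output of the subtree at $v$, where $D_v$ is the product of the $Z_a$ in that subtree.
* $\mu_v$ is the monomial $\prod t_c$, taken over the branches from the root to $v$.
* $\mathcal I(v)$ is the set of gates incomparable with $v$, and $I_v=\prod_{a\in\mathcal I(v)}Z_a$.
* $U_v\subseteq\mathbb R^m$ is the span of the weight differences at $v$, and $H_v=\{z:Z_v(z)=0\}$.

For a bottom gate $b$ we have $N_b=\sum_{c\in\sigma(b)}t_cq_c$, where $q_c$ is the leaf on branch $c$. If a leaf $\ell$ is not below $v$, then $Z_v$ divides $D\pi_\ell$. Consequently

$$N\equiv\mu_vI_vN_v \pmod{Z_v}. \tag{1}$$

For a set $\Gamma$ of gates, put $U_\Gamma=\sum_{v\in\Gamma}U_v$ and $H_\Gamma=\bigcap_{v\in\Gamma}H_v$. A *$\Gamma$-flat* is a translate of

$$U_\Gamma^\perp=\{\omega\in\mathbb C^m:u^\top\omega=0\text{ for all }u\in U_\Gamma\}.$$

The ratios between the terms of a gate in $\Gamma$ are constant on a $\Gamma$-flat. In particular, $H_\Gamma$ is a union of $\Gamma$-flats.

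**Lemma 1.** *Assume general position, and let $|\Gamma|\le3$.*

*(i) If $v\notin\Gamma$, then on each $\Gamma$-flat the vector $(t_c)_{c\in\sigma(v)}$ attains, up to a scalar, every vector with nonzero entries.*

*(ii) A product of factors $Z_v$ with $v\notin\Gamma$ is not identically zero on any $\Gamma$-flat. It can therefore be cancelled from an identity between entire functions on $H_\Gamma$.*

*(iii) A sum $\sum_{c\in\sigma(v)}t_c\alpha_c$ with constant vector coefficients vanishes on $H_v$ if and only if all $\alpha_c$ are equal.*

*Proof.* By independence, the weight differences at $v$ are linearly independent as functionals on $U_\Gamma^\perp$. This gives (i). It follows that each factor in (ii) is a nonzero entire function on the flat, and hence so is their product. For (iii), apply (i) with $\Gamma=\emptyset$, and note that vectors with nonzero entries are dense in the hyperplane $\sum_c t_c=0$. $\square$

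The *Newton polytope* of a nonzero polynomial is the convex hull of its exponents. We use two classical facts. The Newton polytope of a product is the Minkowski sum of those of its factors [12]. Every Minkowski summand of a simplex is a point or a translate of a positive multiple of that simplex [4, §15.1].

The Newton polytope of $Z_v$ is a simplex. Hence each irreducible factor of $Z_v$ has as its Newton polytope a simplex with $n_v$ vertices and direction space $U_v$. In particular, the denominators of different gates are coprime.

**Lemma 2.** *If $T$ is reduced and in general position, no irreducible factor of $D$ divides all coordinates of $N$. In particular, $F_T$ is constant only if $T$ is a leaf.*

*Proof.* Let $g$ be an irreducible factor of $Z_v$, and suppose it divides $N$.

Suppose first that $v$ is a bottom gate. By (1) and coprimality, $g$ divides $N_v$. It then divides $N_v-q_{c_0}Z_v$, which is nonzero because $T$ is reduced. Each coordinate of this vector has at most $n_v-1$ terms, so a nonzero coordinate has a Newton polytope of dimension at most $n_v-2$. That of $g$ has dimension $n_v-1$, a contradiction.

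Otherwise choose a bottom gate $b$ below $v$. The zero set of $g$ is a nonempty union of $\{v\}$-flats. By Lemma 1(i) and (iii), it contains a point of $H_b$ with $N_b\ne0$. Since $v\notin\mathcal I(b)$, Lemma 1(ii) lets us move along a $\{v,b\}$-flat until also $I_b\ne0$. At this point $g=0$, while $N\ne0$ by (1) applied to $b$. This is again a contradiction. $\square$

### 3.3. Recovering the Gates

One gate of a competing tree might account for the poles of several true gates. We show that this always costs extra leaves.

*Proof of Theorem 1(a).* Lemma 2 and $ND'=N'D$ imply $D\mid D'$. For each gate $v$ of $T$, choose an irreducible factor $g_v$ of $Z_v$ and a gate $\phi(v)$ of $T'$ with $g_v\mid Z'_{\phi(v)}$. Let $\Delta_v$ be the Newton simplex of $g_v$.

We claim that a Minkowski sum of simplices $\Delta_v$, over distinct gates, has at least $\sum n_v$ vertices. This is clear for one simplex. Let $P$ be a nonempty partial sum not involving $v$. Each edge direction of $P$ lies in some $U_a$ with $a\ne v$, and thus lies outside $U_v$. Choose a real $\omega\perp U_v$ that is orthogonal to no edge of $P$. It is maximized and minimized on $P$ at unique, distinct vertices $p^+$ and $p^-$. Both $p^++\Delta_v$ and $p^-+\Delta_v$ are faces of $P+\Delta_v$.

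Every vertex of a Minkowski sum decomposes uniquely into vertices of the summands, and every vertex of a summand occurs in some decomposition. So adding $\Delta_v$ increases the vertex count by at least $2(n_v-1)\ge n_v$. This proves the claim.

For a gate $u$ of $T'$, the product of the $g_v$ with $\phi(v)=u$ divides $Z'_u$. The Newton polytope of $Z'_u$ has at most $n'_u$ vertices, so $n'_u\ge\sum_{\phi(v)=u}n_v$. Therefore

$$n'_u-1\ \ge\sum_{\phi(v)=u}(n_v-1),$$

with strict inequality unless $u$ has exactly one preimage. Summing over $u$ gives $L(T')\ge L$.

Now suppose $L(T')=L$. Then $\phi$ is a bijection and $n'_{\phi(v)}=n_v$. The convex hull of the $n_v$ weights at $\phi(v)$ contains a translate of $\Delta_v$. These weights are therefore affinely independent, with direction space $U_v$, and $T'$ is in general position. It is also reduced, since otherwise a smaller tree would compute $F_T$.

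Lemma 2 now applies to $T'$ and gives $D'\mid D$. Group the irreducible factors of $D$ and $D'$ by the direction spaces of their Newton polytopes. This shows that $Z'_{\phi(v)}$ is a monomial times $Z_v$, and the coefficient of the monomial must be positive. After the permitted shifts, we can identify the gates of the two trees, together with their branches and terms $t_c$. Then $D'=D$ and $N'=N$.

Finally, in either tree, distinct gates $u,v$ are incomparable exactly when $N$ vanishes on $H_u\cap H_v$. If they are incomparable, then $Z_u\mid I_v$, and the vanishing follows from (1). If $v$ is an ancestor of $u$, take a bottom gate $b$ at or below $u$. Lemma 1 gives a point of $H_{\{v,u,b\}}$ with $N_b\ne0$ and $I_b\neq0$. There $N\ne0$ by (1). $\square$

### 3.4. Recovering the Tree Recursively

Part (a) does not say which of two comparable gates is the ancestor, or which branch leads to which subtree. We settle this by removing one bottom gate at a time. We keep the identification of gates made above, so $\mathcal I(v)$ is the same in both trees.

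**Lemma 3.** *Let $T$ be reduced and in general position, with at least one gate and no commuting pair. Let $T'$ have the same output and the same number of leaves. Then some gate $b$ is a bottom gate of both trees, and $\mu_b/\mu'_b$ is constant.*

*Proof.* Write $m_b$ for the exponent of the monomial $\mu_b/\mu'_b$. If $b$ is a bottom gate of both trees, then (1) and Lemma 1(ii) give

$$\mu_bN_b=\mu'_bN'_b\quad\text{on }H_b. \tag{2}$$

Take a $\{b\}$-flat in $H_b$ on which $N_b\ne0$. Along it, $N_b$ and $N'_b$ are multiplied by the same exponential. Hence $\mu_b/\mu'_b$ is constant on the flat, and

$$m_b\in U_b. \tag{3}$$

If $T$ has only one gate, the lemma is immediate. Otherwise let $r$ be the parent of a deepest gate of $T$. All child gates of $r$ are bottom gates.

*Case 1: $r$ has at least two child gates, $b_1$ and $b_2$.* These two gates are incomparable. Apart from itself, each is comparable with exactly the set $\mathcal A$ consisting of $r$ and its ancestors.

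In $T'$, no member of $\mathcal A$ can lie below $b_1$, because it would then be incomparable with $b_2$. The same holds with $b_1$ and $b_2$ reversed. Thus both are bottom gates of $T'$ with ancestor set $\mathcal A$, and they have a common parent $r'$.

The exponent of $\mu_{b_1}/\mu_{b_2}$ lies in $U_r$, and that of $\mu'_{b_1}/\mu'_{b_2}$ lies in $U_{r'}$. Hence

$$m_{b_1}-m_{b_2}\in U_r+U_{r'}.$$

By (3) and independence of the set $\{b_1,b_2,r,r'\}$, we get $m_{b_1}=0$.

*Case 2: $r$ has exactly one child gate $b$.* Let $*$ be the branch from $r$ to $b$. We have $\mathcal I(r)=\mathcal I(b)$ and

$$N_r=\sum_{c\in\sigma(b)}t_cA_c,\qquad A_c=t_*q_c+\sum_{e\in\sigma(r)\setminus\{*\}}t_eq_e. \tag{4}$$

By Lemma 1(iii), $A_c$ vanishes on $H_r$ exactly when $q_c$ equals every $q_e$. Since $(r,b)$ is not a commuting pair, there are two distinct branches $c_1,c_2$ for which it does not vanish. Finitely many proper subspaces cannot cover the hyperplane $\sum_{e\in\sigma(r)}t_e=0$. So we can fix the ratios of the terms at $r$ in such a way that

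$$Z_r=0,\qquad A_{c_1}\ne0,\qquad A_{c_2}\ne0. \tag{5}$$

We first show that $b$ is a bottom gate of $T'$. Let $b'$ be a bottom gate of $T'$ at or below $b$. Being comparable with $b$, it is at or above $b$ in $T$. The set $\mathcal I(\cdot)$ can only grow as one descends either tree, so $\mathcal I(b')=\mathcal I(b)=\mathcal I(r)$. Cancelling the common factor in (1) gives

$$\mu_rN_r=\mu'_{b'}N'_{b'}\quad\text{on }H_{\{r,b'\}}.$$

By Lemma 1(i), this set contains an $\{r,b'\}$-flat satisfying (5). On that flat, the right side is a constant vector times one exponential. If $b'\ne b$, the terms $t_c$ of $b$ have distinct exponents on the flat, and by (4) the left side involves at least two different exponentials. This is impossible, so $b'=b$.

It follows that $r$ is an ancestor of $b$ in $T'$. Let $r'$ be the parent of $b$ in $T'$. Then

$$\mathcal I(r)\subseteq\mathcal I(r')\subseteq\mathcal I(b)=\mathcal I(r).$$

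Hence $b$ is the only child gate of $r'$ in $T'$, and $N'_{r'}$ has an expansion like (4). Put $\Gamma=\{r,r'\}$. Equation (1) gives $\mu_rN_r=\mu'_{r'}N'_{r'}$ on $H_\Gamma$.

Restrict this identity to a $\Gamma$-flat in $H_\Gamma$ satisfying (5). We have $\mu_rt_*=\mu_b$, and $A_c/t_*$ is constant on the flat. The corresponding statements hold in $T'$. Dividing by $\mu'_b$ yields

$$\sum_{c\in\sigma(b)}\alpha_c\,e^{(m_b+w_c)^\top\omega}=\sum_{c\in\sigma(b)}\alpha'_c\,e^{w_c^\top\omega}\qquad(\omega\in U_\Gamma^\perp),$$

with constant vector coefficients and $\alpha_{c_1},\alpha_{c_2}\ne0$. The exponents on each side are distinct modulo $U_\Gamma$. So for $i=1,2$ there is $e_i\in\sigma(b)$ with $m_b+w_{c_i}-w_{e_i}\in U_\Gamma$. By (3), this vector also lies in $U_b$, so it is zero.

Thus $w_{e_1}+w_{c_2}=w_{e_2}+w_{c_1}$. The weights at $b$ are affinely independent and $c_1\ne c_2$, which forces $e_1=c_1$. Hence $m_b=0$. $\square$

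*Proof of Theorem 1(b).* A redundant gate gives a smaller tree with the same output. A commuting pair gives a tree of the same size by an exchange. That tree is different, because distinct gates have distinct spaces $U_v$. Both conditions are therefore necessary.

For sufficiency we use induction on the number of gates, for all $K$ simultaneously. A single leaf is identifiable. Otherwise let $T'$ compute $F_T$ with at most $L$ leaves. By (a) it has exactly $L$.

Take $b$ from Lemma 3. It has the same ancestors in both trees, so $\pi_b=\lambda\pi'_b$ for a constant $\lambda>0$. By (2) and Lemma 1(iii), the vector $\kappa=\lambda q_c-q'_c$ does not depend on $c\in\sigma(b)$. Consequently

$$\pi_bF_b-\pi'_bF'_b=\pi'_b\kappa. \tag{6}$$

Append a zero coordinate to all leaf vectors, and let $\mathbf e$ be the new coordinate vector. Replace the subtree at $b$ by a leaf, with value $\mathbf e$ in $T$ and value $\lambda\mathbf e-\kappa$ in $T'$. By (6), the pruned trees have the same output.

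The pruned $T$ is in general position. Its new leaf differs from all its other leaves, so the pruning creates no redundant gate and no commuting pair. By induction the pruned trees are the same. Each has exactly one leaf with a nonzero last coordinate, so these two leaves correspond. Hence $\lambda=1$ and $\kappa=0$. The removed subtrees were therefore identical and attached at the same place. $\square$

*Proof of Theorem 1(c).* Exchanges preserve size and output. Conversely, let $T'$ have $L$ leaves and the same output. By (a) it has the same gates. Since these are jointly independent, their branch probabilities can be prescribed separately. Taking limits, the outputs still agree when we force any gates to take specified branches. We use induction on the number of gates, the case of a leaf being trivial.

Suppose the roots agree. Forcing each root branch in turn shows that corresponding subtrees have equal outputs. They are reduced, so they have equal sizes by (a), and the induction applies.

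Suppose instead that the root $s$ of $T'$ has a parent $r$ in $T$. Since $s$ is comparable with every gate, the other children of $r$ in $T$ are leaves. Since the root of $T$ is also comparable with every gate, all but one of the branches of $s$ lead to leaves in $T'$. Let $c$ be any of these branches, and force $s$ to take it. Force the ancestors of $r$ in $T$ to lead to $r$.

Forcing $r$ to one of its leaves now shows that this leaf equals $q'_c$. So all these leaves, in both trees, have a common value $q$. Forcing $r$ toward $s$ shows that the subtree of $T$ on branch $c$ has constant output $q$. By Lemma 2 it is a leaf.

Thus $(r,s)$ is a commuting pair in $T$, and an exchange raises $s$ by one level. The resulting tree is reduced because it has minimum size. We repeat until the roots agree. $\square$

## 4. Learning the Tree by Maximum Likelihood

Identifiability alone does not give convergence, because fitted trees may grow and their weights may diverge. We now control both possibilities.

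Center the weights and biases at each gate so that they sum to zero. For two trees of the same shape, take the least Euclidean distance between their parameter vectors over all isomorphisms of the shapes. Let $\delta(S,T)$ be the minimum of this distance and $1$. If the shapes differ, put $\delta(S,T)=1$.

**Theorem 2.** *Let $T$ be reduced and in general position, with no commuting pair. Let $(x_i,y_i)$ be i.i.d., where $y_i$ has conditional distribution $F_T(x_i)$ and the law $\nu$ of $x_i$ has an open ball in its support. Suppose $\lambda_n/\log n\to\infty$ and $\lambda_n/n\to0$. Let $\widehat T_n$ come within $1$ of the supremum, over all label trees $S$, of*

$$\sum_{i=1}^n\log F_S(x_i)_{y_i}-\lambda_nL(S).$$

*Then, almost surely, $\widehat T_n$ has the shape of $T$ for all large $n$, and $\delta(\widehat T_n,T)=O(\sqrt{\log n/n})$.*

In the next three lemmas, $T$ and $\nu$ are as in Theorem 2, and $L=L(T)$.

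### 4.1. Controlling the Parameters

**Lemma 4.** *The derivative of $F_T$ in a nonzero direction of the centered parameters does not vanish on any nonempty open set of inputs.*

*Proof.* Suppose a directional derivative, denoted by a dot, vanishes there. Then $\dot ND=N\dot D$. Write $x^{(0)}=1$, and let $x^{(1)},\dots,x^{(d)}$ be the coordinates of $x$. The functions $x^{(j)}e^{w^\top x}$ are linearly independent, so the identity splits into identities of exponential sums

$$\dot N_jD=N\dot D_j,\qquad \dot D_j=\sum_v\Big(\sum_{c\in\sigma(v)}\dot w_{c,j}\,t_c\Big)\prod_{a\ne v}Z_a,$$

where $\dot w_{c,0}=\dot\beta_c$. Pass to polynomials as in Section 3.2. Lemma 2 gives $D\mid\dot D_j$. Restricting to $H_v$ and using Lemma 1(ii) and (iii), we find that $\dot w_{c,j}$ is constant over $c\in\sigma(v)$. By centering it is zero.

What remains is $\sum_\ell\pi_\ell\dot q_\ell=0$. Give the tree the leaf vectors $\dot q_\ell$, and repeatedly collapse redundant gates. By Lemma 2 the result is a single leaf. All $\dot q_\ell$ are therefore equal, and hence zero. $\square$

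The next proof uses the normalized-difference argument common in mixture theory, as in [10, 11], together with a step for diverging weights.

**Lemma 5.** *Let probability measures $\nu_k$ converge weakly to $\nu$. Let $T_k\to T$ be trees of the shape of $T$. Let $S_k$ have at most $L$ leaves, with $\delta(S_k,T_k)>0$. Then*

$$\liminf_{k\to\infty}\ \delta(S_k,T_k)^{-2}\int\|F_{S_k}-F_{T_k}\|^2\,d\nu_k>0 .$$

*Proof.* Suppose the ratio tends to zero along a subsequence. Passing to a further subsequence, assume that the $S_k$ have a fixed shape and convergent leaves.

Write $u_c=\log t_c$ for the scores of $S_k$. For each pair of branches at a gate, we may assume one of two alternatives. Either the affine function $u_c-u_{c'}$ converges, or its coefficient norm tends to infinity and its normalization converges to a nonzero affine function. Choose a closed ball $B$ in the support of $\nu$ that avoids the zeros of these finitely many normalized limits. On $B$, each difference converges uniformly to an affine function, to $+\infty$, or to $-\infty$.

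Delete branch $c$ and its subtree whenever $u_{c'}-u_c\to+\infty$ for another branch $c'$ of the same gate. This relation is a strict partial order, so some branch survives at each gate. Deleted branches have probabilities tending uniformly to zero, and score differences between surviving branches converge. After contracting nodes with one child, we obtain a tree $S_\infty$ such that $F_{S_k}\to F_{S_\infty}$ uniformly on $B$.

Let $\varphi:\mathbb R^d\to[0,1]$ be continuous and positive exactly on the interior of $B$. Since $\delta\le1$, weak convergence gives $\int\varphi\|F_{S_\infty}-F_T\|^2d\nu=0$. So the outputs agree on $B$, and $S_\infty$ is the same as $T$ by Theorem 1.

In particular, $S_\infty$ has $L$ leaves, so nothing was deleted and no score difference diverged. After reordering branches, the centered parameters of $S_k$ converge to those of $T$.

Let $h_k$ be the difference between the parameter vectors of $S_k$ and $T_k$. Then $\|h_k\|\ge\delta(S_k,T_k)$, and we may assume $h_k/\|h_k\|\to h$. The quotient $(F_{S_k}-F_{T_k})/\|h_k\|$ converges uniformly on $B$ to the derivative of $F_T$ in direction $h$. Integrating its squared norm against $\varphi$ shows that this derivative vanishes on $B$. This contradicts Lemma 4. $\square$

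### 4.2. Controlling the Likelihood

Define

$$\Lambda_n(S)=\sum_{i=1}^n\log\frac{F_S(x_i)_{y_i}}{F_T(x_i)_{y_i}},\qquad Q_n(S)=\sum_{i=1}^n\|F_S(x_i)-F_T(x_i)\|^2 .$$

We use the standard method of covering a model and bounding likelihood ratios on the cover; see [17].

**Lemma 6.** *There is a constant $C=C(d,K)$ such that, almost surely, for all large $n$ and all trees $S$ with $L(S)\le n$,*

$$\Lambda_n(S)\le C\,L(S)\log n-Q_n(S)/8 .$$

*Proof.* Condition on the features. Let $n\ge4K$, $M\le n$ and $J=n^4$. Classify the trees with $M$ leaves by their ordered shape, by the integer parts of the entries of $Jq_\ell$, and by the signs of

$$u_c(x_i)-u_{c'}(x_i)-\log(j/J),$$

where $c,c'$ are branches of one gate, $i\le n$ and $1\le j\le J$.

There are at most $16^M$ shapes. For each shape, the displayed expressions are at most $4M^2nJ$ affine functions of at most $2M(d+1)$ parameters. Any $h$ affine functions on $\mathbb R^P$ have at most $(2h+1)^P$ sign patterns. The leaves contribute a factor of at most $(J+1)^{MK}$. Hence there are at most $n^{C_1M}$ classes, with $C_1=C_1(d,K)$.

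Let $\widetilde S$ be a fixed representative of the class of $S$. At each gate $v$ and input $x_i$, the two trees share a branch $c^*$ of maximal score. Their ratios $t_c/t_{c^*}\in(0,1]$ differ by at most $1/J$. Their branch distributions thus differ by at most $2n_v/J$ in $\ell_1$. Replacing the gates one at a time, and then the leaves, gives

$$\|F_S(x_i)-F_{\widetilde S}(x_i)\|_\infty\le4M/J\le\varepsilon:=4n^{-3}.$$

Therefore $Q_n(S)\le2Q_n(\widetilde S)+1$, and

$$\Lambda_n(S)\le\widetilde\Lambda:=\sum_i\log\frac{F_{\widetilde S}(x_i)_{y_i}+\varepsilon}{F_T(x_i)_{y_i}} .$$

For probability vectors $p$ and $\tilde p$,

$$\sum_y\sqrt{p_y(\tilde p_y+\varepsilon)}\le1-\tfrac12\sum_y\big(\sqrt{p_y}-\sqrt{\tilde p_y}\big)^2+\sqrt{K\varepsilon}\le1-\tfrac18\|p-\tilde p\|^2+\tfrac1n .$$

Independence of the labels gives $\mathbb E\,e^{\widetilde\Lambda/2}\le e^{1-Q_n(\widetilde S)/8}$. By Markov's inequality,

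$$\widetilde\Lambda\le2-Q_n(\widetilde S)/4+2(C_1M+3)\log n$$

except with probability at most $n^{-C_1M-3}$. Summed over all classes and all $M\le n$, the failure probability is at most $n^{-2}$. The Borel–Cantelli lemma completes the proof. $\square$

*Proof of Theorem 2.* All statements below hold almost surely for large $n$. Put $\widehat L=L(\widehat T_n)$. Comparison with $T$ gives

$$\Lambda_n(\widehat T_n)\ge\lambda_n(\widehat L-L)-1. \tag{7}$$

By the strong law, $\Lambda_n(\widehat T_n)\le-\sum_i\log F_T(x_i)_{y_i}\le n(1+\log K)$. Together with (7), this gives $\widehat L\le n$. Lemma 6 then yields $(\lambda_n-C\log n)\widehat L\le\lambda_nL+1$. Since $\lambda_n/\log n\to\infty$, we get $\widehat L\le L$.

Lemma 6 and (7) now give $Q_n(\widehat T_n)=O(\lambda_n)=o(n)$. The empirical feature distributions converge weakly to $\nu$. Applying Lemma 5 with $T_k=T$, along the indices where $\delta>0$, gives

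$$\delta(\widehat T_n,T)^2=O\big(Q_n(\widehat T_n)/n\big). \tag{8}$$

This tends to zero, so eventually the shapes agree and $\widehat L=L$. The penalty then drops out of (7), and Lemma 6 gives $Q_n(\widehat T_n)=O(\log n)$. Substituting into (8) proves the rate. $\square$

## 5. Understanding the Assumptions

### 5.1. Three Gates Are Not Enough

Let $d=3$, put $a_i=e^{x_i}$ for $i=1,2,3$, and put $a_4=a_1a_2/a_3$. Any three of the four exponents are linearly independent. With $s_i=a_i/(1+a_i)$ and $\bar s_i=1-s_i$, we have

$$\bar s_3\,(s_1s_2+\bar s_1s_4)=s_4\,(\bar s_2\bar s_1+s_2\bar s_3). \tag{9}$$

Indeed, both sides equal $a_4(1+a_2+a_3+a_1a_2)/\prod_{i=1}^4(1+a_i)$.

Each side of (9) is the probability of one of two labels under a binary tree with five deterministic leaves. On the left, gate 3 is the root. Its children are a leaf and gate 1, whose children are the bottom gates 2 and 4. On the right, gate 4 is the root. Its children are a leaf and gate 2, whose children are the bottom gates 1 and 3.

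Both trees are reduced and have no commuting pair, yet their roots differ. Theorem 1(b) is therefore false if only triples of gates are required to be independent.

Part (c) needs more than general position. Take $w_1,\dots,w_5\in\mathbb R^4$ with sum zero and any four linearly independent, and let $s_i=1/(1+e^{-w_i^\top x})$. Then $\prod_i s_i=\prod_i(1-s_i)$. These products are computed by two chains that reach the unique leaf with the given label through opposite branches. Exchanges do not change those branches.

### 5.2. Perturbing the Weights

Rational independence is not an open condition, but identifiability persists under small perturbations.

**Corollary 3.** *For every shape, every $d\ge1$ and every $K\ge2$, the identifiable trees contain an open subset of the parameter space of full Lebesgue measure.*

*Proof.* Almost every tree $T$ is in general position and has distinct leaves, so it is reduced and has no commuting pair. Suppose non-identifiable trees $T_k$ converged to such a $T$. There would be trees $S_k$ with no more leaves, with $F_{S_k}=F_{T_k}$ and $\delta(S_k,T_k)>0$. This contradicts Lemma 5, applied with $\nu_k=\nu$ uniform on a ball. So each such $T$ has a neighborhood of identifiable trees. $\square$

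### 5.3. Fitting the Root First

The stagewise procedure of [9] first fits a one-level model and keeps its root. This can select the wrong root even when the population likelihood is available.

Let $\nu$ be uniform on a ball, and fix $w\ne0$. Let $T_k$ be balanced binary trees in general position, with zero biases and leaves $\mathbf e_1,\dots,\mathbf e_4$. Let the weight difference at the root tend to $0$, and let those at both lower gates tend to $w$. Each $T_k$ is identifiable. Their outputs converge uniformly on the ball to that of the one-gate tree $R$ with weight difference $w$ and leaves $(\mathbf e_1+\mathbf e_3)/2$ and $(\mathbf e_2+\mathbf e_4)/2$.

Let $S_k$ be any two-leaf tree whose expected log likelihood under $T_k$ is at least that of $R$. The entries of $F_R$ are bounded away from zero on the ball, so the expected Kullback–Leibler divergence from $T_k$ to $R$ tends to zero. The divergence from $T_k$ to $S_k$ is no larger. Pinsker's inequality and Lemma 5, applied at $R$, give $\delta(S_k,R)\to0$. For large $k$, the fitted root thus has weight difference near $\pm w$, while the true root has weight difference near $0$.

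## 6. Conclusion

When any four gates of a label tree are independent, redundant gates and commuting pairs are the only obstacles to identifying it among trees with no more leaves. Independence of triples does not suffice. Trees that meet the criterion are recovered by penalized joint maximum likelihood whenever the support of the features contains a ball. The constants in the rate depend on the tree and the feature distribution, and we do not give an efficient algorithm for the joint maximization.
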